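\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3.25cm,right=3.25cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\om}{\omega}
\newcommand{\tol}{\stackrel{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A random walk proof of the limit theorem for\\ Fisher's test in binary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidtke and Vetter test independent binary observations for an unknown period $r$ by applying Fisher's $g$ statistic to their averages over the residue classes modulo an integer $d$. We give a short proof of their limit theorem, under the null hypothesis and under every periodic alternative. The statistic depends only on the direction of a vector which stays within bounded distance of a random walk with i.i.d.\ steps. Its two limits are therefore the central limit theorem for a walk without drift and the law of large numbers for a walk with drift. The proof needs no preparatory lemma and no relation between $r$ and $d$. We also determine exactly when the drift vanishes, and we correct two slips in the original statements.
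\end{abstract}

\section{Introduction}

The standard test for a hidden periodicity in a time series is due to \citet{fisher1929}, and it measures the share of the periodogram which is carried by its largest ordinate. For a series $x=(x_1,\ldots,x_d)$ of length $d\ge3$, put $q=\lfloor (d-1)/2\rfloor$ and $\om_j=2\pi j/d$. Fisher's statistic is
\[
g(x)=\frac{\max_{1\le j\le q}|\hat x_j|^2}{\sum_{j=1}^q|\hat x_j|^2},
\qquad\text{where}\quad \hat x_j=\sum_{\ell=1}^d x_\ell\exp(-i\ell\om_j).
\]
Throughout, $N=(N_1,\ldots,N_d)$ has i.i.d.\ standard normal entries. For $q\ge2$ and $y>0$, Fisher showed that
\begin{equation}\label{fisher}
\P(g(N)\ge y)=\sum_{j=1}^q(-1)^{j+1}\binom qj(1-jy)_+^{q-1}.
\end{equation}
See \S10.2 of \citet{brodav} for a textbook account and \citet{pinelis2019} for the laws of the smaller ordinates.

This note concerns binary data. Let $Y_1,Y_2,\ldots$ be independent Bernoulli variables whose success probabilities $p_t\in(0,1)$ have minimal period $r$. The task is to decide between $H_0\colon r=1$ and $H_1\colon r\ge2$ from $n$ observations. \citet{sv2024}, who credit unpublished work of Coakley on the case of a specified period, fix $d$, average the data over the residue classes modulo $d$, and insert these $d$ averages into $g$. Their main result (Theorem~2.5, complemented by Theorem~2.7) gives the limit of this statistic as $n\to\infty$. Their conclusions on level and power are derived from it.

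Their proof, the only one we know of, studies the averages first. It evaluates the limits of their means and variances, shows that centring leaves the statistic unchanged, and applies a central limit theorem to summands which are not identically distributed. Results from Feller's book and the Radon--Nikod\'ym theorem then show that the limit is well defined. The complementary case uses a separate law of large numbers and the extended continuous mapping theorem.

We bypass the averages. Their Fourier coefficients are proportional to those of the raw data, and these, summed over blocks of length $rd$, form a random walk with i.i.d.\ steps. The condition which separates the two cases says precisely that this walk has no drift. Hence nothing has to be centred and no limit of moments has to be evaluated. A central limit theorem and a continuity argument are still used, but the only computation left is that of the mean and covariance of one step.

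The individual devices are known. Cutting a periodic sequence into blocks to make it stationary goes back at least to \citet{gladyshev1961}. The periodogram of an i.i.d.\ sequence at finitely many fixed frequencies, which is the situation under $H_0$, is treated in \S10.3 of \citet{brodav}. The link between the Fourier transforms of a periodic mean over the whole sample and over one period is used to prove consistency in Section~5 of \citet{hkn2016}. The test and the division into two cases are due to Schmidtke and Vetter.

Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives two examples which show that our corrections to the original statements are necessary, and Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

Fix any $r\ge1$ and $d\ge3$, and extend $(p_t)$ periodically to $\Z$. For $n\ge d$ and $m=\lfloor n/d\rfloor$, the vector $Z^n$ of averages has the entries
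\[
Z^n_\ell=\frac1m\sum_{k=0}^{m-1}Y_{\ell+kd},\qquad 1\le\ell\le d.
\]
The function $g$ is undefined on
\[
A=\{x\in\R^d\mid \hat x_1=\cdots=\hat x_q=0\},
\]
so the test statistic is $f(Z^n)$, where $f=g$ outside $A$ and $f=0$ on $A$. For $\ell\in\Z$ let
\[
e_\ell=\frac1r\sum_{k=0}^{r-1}p_{\ell+kd},\qquad
v_\ell=\frac1r\sum_{k=0}^{r-1}p_{\ell+kd}(1-p_{\ell+kd})>0,
\]
and write $e=(e_1,\ldots,e_d)$ and $G=(\sqrt{v_1}N_1,\ldots,\sqrt{v_d}N_d)$. The two parts of the main theorem correspond to Theorems~2.5 and~2.7 of \citet{sv2024}.

\begin{theorem}\label{main}
\mbox{}
\begin{itemize}
\item[(a)] If $e\in A$, then
\[
f(Z^n)\tol g(G)=g\Big(N_1,\sqrt{v_2/v_1}\,N_2,\ldots,\sqrt{v_d/v_1}\,N_d\Big),
\]
and the limit is well defined almost surely.
\item[(b)] If $e\notin A$, then $f(Z^n)\to g(e)$ almost surely.
\end{itemize}
\end{theorem}

To apply the theorem one has to know which case occurs. The following lemma, which is not used in the proof of the theorem, settles this. Let $b=\gcd(r,d)$.

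\begin{lemma}\label{lem}
\mbox{}
\begin{itemize}
\item[(a)] The sequences $(e_\ell)$ and $(v_\ell)$ are $b$-periodic.
\item[(b)] We have $e\in A$ if and only if $e_{\ell+2}=e_\ell$ for all $\ell\in\Z$.
\end{itemize}
\end{lemma}

The null hypothesis and the alternatives with $r$ coprime to $d$ (Corollary~2.6 and Theorem~2.8 of the original paper) now form a single case.

\begin{corollary}\label{null}
Suppose that $b=1$, as is the case under $H_0$.
\begin{itemize}
\item[(a)] We have $e\in A$ and $f(Z^n)\tol g(N)$.
\item[(b)] Let $d\ge5$ and $\alpha\in(0,1)$. There is a unique $k_\alpha>0$ at which the right-hand side of \eqref{fisher} equals $\alpha$, and $\P(f(Z^n)>k_\alpha)\to\alpha$.
\end{itemize}
\end{corollary}

The assumption $d\ge5$ only excludes $q=1$, where $g\equiv1$ and no such critical value exists. The remaining alternatives are the subject of Theorem~2.9 of the original paper.

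\begin{corollary}\label{alt}
\mbox{}
\begin{itemize}
\item[(a)] If $b=2$, in particular if $r=2$ and $d$ is even, then $e\in A$ and
\[
f(Z^n)\tol g\big(\sqrt{v_1}N_1,\sqrt{v_2}N_2,\sqrt{v_1}N_3,\ldots,\sqrt{v_2}N_d\big).
\]
\item[(b)] If $b\ge3$ and
\[
T=\sum_{k=1}^r e_k\exp\Big(-\frac{2\pi ik}b\Big)\Big(\Big\lfloor\frac{d-k}r\Big\rfloor+1\Big)\ne0,
\]
then $e\notin A$ and $f(Z^n)\to g(e)$ almost surely.
\end{itemize}
\end{corollary}

Whenever $e\notin A$, Theorem~\ref{main}(b) shows that the power of the test tends to one if $g(e)>k_\alpha$ and to zero if $g(e)<k_\alpha$.

\begin{remark}\label{rem}
Our statements differ from those in the October 2024 version of \citet{sv2024} as follows.
\begin{itemize}
\item[(a)] Their Theorems~2.5 and~2.9(a) have $v_\ell N_\ell$ in place of $\sqrt{v_\ell}N_\ell$, although $v_\ell$ is a variance there too. The square roots are necessary; see Section~\ref{ex1}.
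\item[(b)] Their Theorem~2.9(b) assumes $r\ge3$ and $b>1$, while its proof uses $b\ge3$. The statement fails for $b=2$; see Section~\ref{ex2}. Neither slip affects the level of the test.
\item[(c)] Convergence in probability is replaced by almost sure convergence, and the condition $r\le d$ of their auxiliary results is not needed.
\end{itemize}
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Variances and standard deviations}\label{ex1}

Let $d=6$. For $c\in[0,1]$, let $L(c)$ be the law of $g(cN_1,N_2,cN_3,N_4,cN_5,N_6)$. For each $c$ the argument lies outside the closed set $A$ almost surely, so $L$ is weakly continuous. If $x$ vanishes at the odd indices, then $\om_2=\pi-\om_1$ gives $|\hat x_1|=|\hat x_2|$. Thus $L(0)$ is the point mass at $1/2$, whereas $L(1)$ is uniform on $[1/2,1]$ by \eqref{fisher}.

Now take $r=2$, $p_2=1/2$ and $p_1\in(0,1/2)$, so that $c=v_1/v_2=4p_1(1-p_1)$ ranges over $(0,1)$. Theorem~\ref{main}(a) gives the limit $L(\sqrt c)$, and the formula without square roots gives $L(c)$. If these agreed for all $c$, then $L(2^{-2^k})$ would not depend on $k\in\Z$. Letting $k\to\pm\infty$ would yield $L(0)=L(1)$, which is false.

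\subsection{Greatest common divisor two}\label{ex2}

Let $r=4$, $d=6$ and $(p_1,\ldots,p_4)=(0.2,\,0.6,\,0.4,\,0.8)$. Then $b=2$, and $e_\ell$ equals $0.3$ for odd $\ell$ and $0.7$ for even $\ell$. We get $T=-2e_1+2e_2-e_3+e_4=1.2\ne0$, and yet $e\in A$ by Lemma~\ref{lem}(b).

\section{Proofs}\label{sec:proofs}

We use the following textbook facts (\citealp{billingsley}, Sections~22 and~29). If $W_1,W_2,\ldots$ are bounded i.i.d.\ random vectors, then $M^{-1}\sum_{s\le M}W_s\to\E[W_1]$ almost surely. If moreover $\E[W_1]=0$, then $M^{-1/2}\sum_{s\le M}W_s$ converges in law to the centred normal distribution with covariance $\Cov(W_1)$. Both kinds of convergence are preserved by adding a term which tends to zero uniformly, and by applying a measurable map which is almost surely continuous at the limit.

\subsection{Proof of Theorem \ref{main}}

Put $u_t=(\exp(-it\om_j))_{1\le j\le q}\in\C^q$ and $Fx=\sum_{\ell=1}^dx_\ell u_\ell=(\hat x_1,\ldots,\hat x_q)$. By definition, $A=\ker F$ and $f(x)=h(Fx)$, where $h(z)=\max_j|z_j|^2/\sum_j|z_j|^2$ for $z\ne0$ and $h(0)=0$. The function $h$ is continuous away from $0$, and $h(cz)=h(z)$ for $c>0$. Since $u_{t+d}=u_t$,
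\begin{equation}\label{walk}
f(Z^n)=h(S_n),\qquad\text{where}\quad S_n=mFZ^n=\sum_{t=1}^{md}Y_tu_t.
\end{equation}

The terms $Y_tu_t$ are independent and bounded, and their laws have period $rd$. Their sums $W_1,W_2,\ldots$ over consecutive blocks of length $rd$ are therefore i.i.d. With $M=\lfloor n/(rd)\rfloor$, the sum $S_n$ differs from $W_1+\cdots+W_M$ by fewer than $rd$ bounded terms. Regarding the $u_t$ as vectors in $\R^{2q}$ and writing $t=\ell+kd$, we find
\begin{align*}
\E[W_1]&=\sum_{t=1}^{rd}p_tu_t=r\sum_{\ell=1}^de_\ell u_\ell=rFe,\\
\Cov(W_1)&=\sum_{t=1}^{rd}p_t(1-p_t)u_tu_t^{\top}=r\sum_{\ell=1}^dv_\ell u_\ell u_\ell^{\top}=r\Cov(FG).
\end{align*}
The central limit theorem and the law of large numbers thus give
\[
\frac{S_n}{\sqrt{rM}}\tol FG\quad\text{if }Fe=0,
\qquad\qquad
\frac{S_n}{rM}\to Fe\ \text{ a.s.}\quad\text{if }Fe\ne0.
\]
In both cases the limit is almost surely non-zero: the first coordinate of $FG$ has a normal real part with variance $\sum_{\ell=1}^d v_\ell\cos^2(\ell\om_1)\ge v_d>0$. So we may apply $h$. By \eqref{walk} both left-hand sides become $f(Z^n)$, and the limits become $g(G)=g(G/\sqrt{v_1})$ and $g(e)$. \qed

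\subsection{Proof of Lemma \ref{lem}}

The sequence $(e_\ell)$ inherits the period $r$ from $(p_t)$. It also has period $d$, because $e_{\ell+d}-e_\ell=(p_{\ell+rd}-p_\ell)/r=0$. Hence it has period $b$, which is an integer combination of $r$ and $d$. The same argument applies to $(v_\ell)$, and (a) follows.

For (b), let $y_\ell=e_{\ell+2}-e_\ell$. By $d$-periodicity, $\hat y_j=(\exp(2i\om_j)-1)\,\hat e_j$ for all $j\in\Z$. The first factor is non-zero exactly for $j\equiv\pm1,\ldots,\pm q$ modulo $d$, and $\hat e_{-j}$ is the complex conjugate of $\hat e_j$. So $e\in A$ if and only if all $\hat y_j$ vanish, which by Fourier inversion means $y=0$. \qed

\subsection{Proof of Corollary \ref{null}}

By Lemma~\ref{lem}, the sequences $(e_\ell)$ and $(v_\ell)$ are constant and $e\in A$. Hence (a) is a case of Theorem~\ref{main}(a).

Part (b) rests on Fisher's formula \eqref{fisher}, whose classical proof we recall for completeness. The $2q$ vectors $(\cos\ell\om_j)_{\ell\le d}$ and $(\sin\ell\om_j)_{\ell\le d}$, $1\le j\le q$, are orthogonal and of equal length. So $|\hat N_1|^2,\ldots,|\hat N_q|^2$ are i.i.d.\ exponential. Their joint density depends only on their sum, and division by the sum gives a uniform point of the simplex $\{w\in[0,1]^q\mid\sum_j w_j=1\}$, with largest coordinate $g(N)$. The set where $j$ given coordinates are at least $y$ is empty if $jy>1$, and is otherwise a copy of the simplex scaled by $1-jy$. It has probability $(1-jy)_+^{q-1}$, and inclusion--exclusion gives \eqref{fisher}.

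This description shows that the law of $g(N)$ has support $[1/q,1]$, and it has no atoms because \eqref{fisher} is continuous in $y$. Thus $k_\alpha$ exists and is unique, and (a) yields $\P(f(Z^n)>k_\alpha)\to\P(g(N)>k_\alpha)=\alpha$. \qed

\subsection{Proof of Corollary \ref{alt}}

For $b=2$, Lemma~\ref{lem} shows that $e\in A$ and that $(v_\ell)$ is $2$-periodic, so Theorem~\ref{main}(a) applies.

For (b), note that $\lfloor(d-k)/r\rfloor+1$ counts the $\ell\in\{1,\ldots,d\}$ with $\ell\equiv k$ modulo $r$. As $e_\ell\exp(-2\pi i\ell/b)$ is $r$-periodic in $\ell$, this gives $T=\hat e_{d/b}$. From $b\ge3$ we get $1\le d/b<d/2$, and so $d/b\le q$. Hence $T\ne0$ implies $e\notin A$, and Theorem~\ref{main}(b) applies. \qed

\end{document}
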